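\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\z{{\mathbf z}}
\def\w{{\mathbf w}}
\def\s{{\mathbf s}}
\def\p{{\mathbf p}}
\def\av{{\mathbf a}}
\def\bv{{\mathbf b}}
\def\uv{{\mathbf u}}
\def\D{{\mathbf D}}
\def\G{{\mathbf G}}
\def\Q{{\mathbf Q}}
\def\I{{\mathbf I}}
\def\alfa{{\boldsymbol \alpha}}
\def\gama{{\boldsymbol \gamma}}
\def\Fopt{F_{\mathrm{opt}}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]

\begin{document}

\title{On Multi-Layer Basis Pursuit and a Short Proof for Multi-Layer ISTA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Sparse models with several layers lead to a convex pursuit problem, for which Sulam, Aberdam, Beck and Elad proposed the Multi-Layer Iterative Soft Thresholding Algorithm (ML-ISTA). Their main theorem says that a step of this algorithm that barely moves must end at a nearly optimal point. Its proof passes through a smoothed objective and a second, auxiliary iteration. We give a direct proof that needs neither: it adds one convexity inequality for each term of the objective and completes two squares.

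The resulting bound holds for all positive step sizes. It implies the original one, with smaller constants and fewer assumptions, on an interval of step sizes longer than the one the original argument supports. The interval printed in the original statement is a different one, and a scalar example shows that the statement can fail there for dictionaries of large norm. Our bound covers this regime too, through an extra term whose growth in that norm is unavoidable.
\end{abstract}}

\maketitle

\section{Introduction}

Many methods in signal processing rest on the premise that a signal is a combination of a few atoms from a dictionary. The multi-layer sparse model \cite{papyan,holistic} applies this premise repeatedly. With two layers, a signal is written as $\x=\D_1\gama_1$ with $\gama_1=\D_2\gama_2$, and both representations are sparse. To recover them from a noisy measurement $\y$, Sulam, Aberdam, Beck and Elad \cite{sabe} introduced the multi-layer Basis Pursuit problem
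\begin{equation}\label{eq:mlbp}
\min_{\gama}\ \tfrac12\|\y-\D_1\D_2\gama\|_2^2+\lambda_1\|\D_2\gama\|_1+\lambda_2\|\gama\|_1,
\end{equation}
together with a nested thresholding method, ML-ISTA, whose unfolded iterations form a recurrent neural network. The fixed points of this method need not solve \eqref{eq:mlbp}. The main result of that work \cite[Theorem 2.2]{sabe} is that a step from an $\varepsilon$-fixed point nevertheless comes within $\mathcal O(\varepsilon+\mu)$ of the optimal value, where $\mu$ is the inner step size.

The proof in \cite{sabe}, which is the only one we know of, proceeds by smoothing. It constructs a function $H_\mu$ from a Moreau envelope,\footnote{Up to an additive constant, $H_\mu$ is the forward-backward envelope studied in \cite{fbe}.} shows that it is convex, and computes its gradient and a Lipschitz constant for that gradient. The gradient differs from the direction used by ML-ISTA by a factor $\I-\mu\D_1^T\D_1$, so a second iterate is introduced and compared with the true one by non-expansiveness. The prox-grad inequality is then applied to the smoothed problem. Two further estimates lead back to the true objective and to the true iterate.

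In this work we show that all of these steps can be omitted. Each of the two proximal operations in ML-ISTA supplies a subgradient, and when the corresponding inequalities are added to that of the data term, the linear terms containing the search direction cancel. What remains is a quadratic expression in two scalars.

The tools are classical. Adding convexity inequalities to the optimality condition of a proximal step is how ISTA is analyzed in \cite[Lemma 2.3]{fista}, and absorbing the length of the step by completing a square is standard for proximal subgradient methods \cite{comid}, \cite[Lemma 2.1]{bello}. Using a subgradient taken at a nearby point is the idea behind $\epsilon$-subgradient methods, and the closest estimate we know of is \cite[Lemma 1]{diaz}. The last two lemmas bound the objective before the step, with an error given by the squared norm of a full (approximate) subgradient. To reach the constants of \cite{sabe} after the step, we keep track of the \emph{difference} of two subgradients instead. None of these results is invoked in our proof.

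\section{Multi-Layer Basis Pursuit}

We work in the setting of \cite{sabe}. From here on, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The problem is
\begin{equation*}
(P):\quad \Fopt=\min_{\gama}\ F(\gama),\qquad F(\gama)=f(\D_2\gama)+g_1(\D_2\gama)+g_2(\gama),
\end{equation*}
where $\D_2\in\mathbb R^{m_1\times m_2}$ and
\begin{itemize}
\item $f(\uv)=\frac12\uv^T\Q\uv+\bv^T\uv+c$, with $\Q$ symmetric and positive semi-definite;
\item $g_1:\mathbb R^{m_1}\to\mathbb R$ is convex and $\ell$-Lipschitz;
\item $g_2:\mathbb R^{m_2}\to(-\infty,\infty]$ is proper, closed and convex, and $\|\gama\|\le R$ on $\dom(g_2)$.
\end{itemize}
The minimum is attained, since $F$ is proper and closed and has a bounded domain. Problem \eqref{eq:mlbp} takes this form, with $\Q=\D_1^T\D_1$, once $\gama$ is confined to a ball. We set
\begin{equation*}
K=\|\Q\|\,\|\D_2\|\,R,\qquad M=K+\|\bv\|,
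\end{equation*}
so that $\|\nabla f(\D_2\gama)\|\le M$ whenever $\|\gama\|\le R$.

\subsection{Algorithms}

Given step sizes $\mu,t>0$, define the gradient mapping of the first layer and the resulting update by
\begin{align*}
G^{f,g_1}_{1/\mu}(\uv)&=\tfrac1\mu\left[\uv-\prox_{\mu g_1}\big(\uv-\mu\nabla f(\uv)\big)\right],\\
T(\gama)&=\prox_{tg_2}\big(\gama-t\,\D_2^T\,G^{f,g_1}_{1/\mu}(\D_2\gama)\big),
\end{align*}
where $\prox_g(\x)$ is the minimizer of $g(\cdot)+\frac12\|\cdot-\x\|^2$. ML-ISTA is the iteration $\gama^{k+1}=T(\gama^k)$. Its accelerated variant, ML-FISTA, takes $\gama^{k+1}=T(\z^k)$ at an extrapolated point $\z^k=\gama^k+\theta_k(\gama^k-\gama^{k-1})$, with $0\le\theta_k<1$.

\subsection{Convergence Analysis of ML-ISTA}

Let us first recall the original statement. Suppose that
\begin{equation}\label{eq:near}
\gama\in\dom(g_2),\qquad \alfa=T(\gama),\qquad \|\gama-\alfa\|\le t\varepsilon .
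\end{equation}
Assuming also that $g_2$ is $\ell_{g_2}$-Lipschitz on its domain, that $\mu\|\Q\|<1$, and that
\begin{equation}\label{eq:printed}
t\,\|\D_2\|<\tfrac43\mu,
\end{equation}
Theorem 2.2 of \cite{sabe} asserts that
\begin{equation}\label{eq:original}
F(\alfa)-\Fopt\le 2R\varepsilon+(\beta+\kappa t)\mu,
\end{equation}
where, in our notation,
\begin{align*}
\beta&=K^2+\ell^2+2\ell(K+M)+2K(M+\|\bv\|),\\
\kappa&=\|\D_2\|\big(\|\D_2\|(M+\ell)+\ell_{g_2}\big)\|\Q\|(M+\ell).
\end{align*}

Condition \eqref{eq:printed} contains a slip. The proof in \cite{sabe} shows that $H_\mu$ is $\frac{4}{3\mu}$-smooth and applies the prox-grad inequality to $H_\mu(\D_2\,\cdot)$. With this constant, that inequality calls for
\begin{equation}\label{eq:intended}
t\,\|\D_2\|^2\le\tfrac34\mu .
\end{equation}
The distinction matters, since Section \ref{sec:example} shows that \eqref{eq:original} can be false under \eqref{eq:printed}. We therefore prove a bound with no condition on the step sizes. All proofs are given in Section \ref{sec:proofs}.

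\begin{theorem}\label{thm:main}
Let $\mu,t>0$ and assume \eqref{eq:near}. Then
\begin{equation*}
F(\alfa)-\Fopt\le 2R\varepsilon+\beta_0\mu+E,
\end{equation*}
where
\begin{equation*}
\beta_0=\tfrac12(K^2+\ell^2)+2\ell(K+M),\qquad
E=\tfrac14(K+2\ell)^2\max\big\{t\|\D_2\|^2-2\mu,\,0\big\}.
\end{equation*}
\end{theorem}

Term by term, $\beta_0\le\beta$. The theorem of \cite{sabe} follows, and it needs neither the term $\kappa t\mu$, nor the bound on $\mu$, nor the Lipschitz continuity of $g_2$.

\begin{corollary}\label{cor:original}
Let $\mu,t>0$ and assume \eqref{eq:near}. Then $F(\alfa)-\Fopt\le 2R\varepsilon+\beta\mu$, and hence \eqref{eq:original} holds, in each of the following cases:
\begin{enumerate}
\item[(i)] $t\|\D_2\|^2\le2\mu$. This includes all of \eqref{eq:intended}, and all of \eqref{eq:printed} when $\|\D_2\|\le\frac32$.
\item[(ii)] Condition \eqref{eq:printed} holds and $\varepsilon\le(K+2\ell)/8$.
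\end{enumerate}
In every other case allowed by \eqref{eq:printed}, the bound holds with $\beta$ replaced by $\beta_0+\frac13(K+2\ell)^2\big(\|\D_2\|-\frac32\big)$.
\end{corollary}

Taking $\gama=\gama^k$ gives a guarantee for ML-ISTA under the stopping rule $\|\gama^{k+1}-\gama^k\|\le t\varepsilon$. For ML-FISTA one takes $\gama=\z^k$, which may lie outside $\dom(g_2)$. Our proof uses the assumption $\gama\in\dom(g_2)$ only through $\|\gama\|\le R$. It thus applies unchanged if $\|\z^k\|\le R$, and in any case with $3R$ in place of $R$ in all the constants.

The same computation also gives a rate for ML-ISTA, a question that \cite{sabe} left open. It has the form familiar from $\epsilon$-subgradient methods \cite[Lemma 2]{diaz}.

\begin{corollary}\label{cor:rate}
Let $\{\gama^k\}$ be generated by ML-ISTA from $\gama^0\in\dom(g_2)$, with $t\|\D_2\|^2\le\mu$. Then, for every $N\ge1$,
\begin{equation*}
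\min_{1\le k\le N}F(\gama^k)-\Fopt\le\frac{2R^2}{tN}+\beta_0\mu .
\end{equation*}
\end{corollary}

\subsection{A Synthetic Example}\label{sec:example}

We now show that the term $E$ cannot be dropped. Fix $\sigma\ge32$, and consider the scalar instance of \eqref{eq:mlbp} with $\D_1=1/\sigma$, $\D_2=\sigma$, $\y=0$, $\lambda_1=1$ and $\lambda_2=0$, confined to $|\gamma|\le R=\frac18$. On this interval $F(\gamma)=\frac12\gamma^2+\sigma|\gamma|$, and
\begin{equation*}
\Fopt=0,\qquad \ell=1,\qquad \ell_{g_2}=0,\qquad K=M=\frac1{8\sigma}\le\frac1{256}.
\end{equation*}
The step sizes $\mu=1$ and $t=1/\sigma$ satisfy both $\mu\|\Q\|<1$ and \eqref{eq:printed}.

Start at $\gamma=\frac18$. The inner step soft-thresholds $\sigma/8-K>1$ at level $1$, so the gradient mapping equals $1+K$. The outer step projects $\frac18-(1+K)$ onto the interval, giving $\alpha=-\frac18$. Thus \eqref{eq:near} holds with $\varepsilon=\sigma/4$, and
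\begin{align*}
2R\varepsilon+(\beta+\kappa t)\mu&=\frac\sigma{16}+1+4K+3K^2+8K(1+K)^2\\
&<\frac\sigma{16}+2\le\frac\sigma8<F(\alpha)-\Fopt .
\end{align*}
So \eqref{eq:original} does not hold throughout \eqref{eq:printed}. Moreover, it fails by more than $\sigma/16-2$ while $K$, $M$, $\ell$ and $\mu$ stay bounded. The linear growth in $\|\D_2\|$ in the last assertion of Corollary \ref{cor:original} is therefore necessary.

\section{Proofs of Main Results}\label{sec:proofs}

We use two textbook facts \cite[Chapters 3 and 6]{beck}. First, if $g$ is proper, closed and convex, $\tau>0$ and $\p=\prox_{\tau g}(\x)$, then $(\x-\p)/\tau\in\partial g(\p)$. This is the optimality condition of the proximal step, which also underlies the fixed point analysis in \cite{sabe}. Second, a convex $\ell$-Lipschitz function on $\mathbb R^{m_1}$ has a subgradient at every point, and all its subgradients have norm at most $\ell$.

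\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $\gama^\ast$ minimize $F$, and let $\uv,\av,\uv^\ast$ be the images of $\gama,\alfa,\gama^\ast$ under $\D_2$. Write $\G=G^{f,g_1}_{1/\mu}(\uv)$, so that the inner proximal step ends at $\p=\uv-\mu\G$. The optimality conditions of the two proximal steps are
\begin{equation*}
\w:=\G-\nabla f(\uv)\in\partial g_1(\p),\qquad
\tfrac1t(\gama-\alfa)-\D_2^T\G\in\partial g_2(\alfa).
\end{equation*}
Pick any $\s\in\partial g_1(\av)$. Expanding $f$ around $\uv$, passing from $\av$ to $\uv^\ast$ through $\p$ for $g_1$, and using the subgradient above for $g_2$, we get
\begin{align*}
f(\av)-f(\uv^\ast)&\le\langle\nabla f(\uv),\av-\uv^\ast\rangle+\tfrac12\|\Q\|\,\|\av-\uv\|^2,\\
g_1(\av)-g_1(\uv^\ast)&\le\langle\s,\av-\p\rangle+\langle\w,\p-\uv^\ast\rangle
=\langle\w,\av-\uv^\ast\rangle+\langle\s-\w,\av-\p\rangle,\\
g_2(\alfa)-g_2(\gama^\ast)&\le-\langle\G,\av-\uv^\ast\rangle+\tfrac1t\langle\gama-\alfa,\alfa-\gama^\ast\rangle .
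\end{align*}
Since $\G=\nabla f(\uv)+\w$, the inner products with $\av-\uv^\ast$ cancel in the sum.

Put $\rho=\|\gama-\alfa\|\le2R$ and $r=\|\s-\w\|\le2\ell$. Then $\|\av-\uv\|\le\|\D_2\|\rho$, and so $\frac12\|\Q\|\|\av-\uv\|^2\le K\|\D_2\|\rho$. Also, $\av-\p=(\av-\uv)+\mu(\nabla f(\uv)+\s)-\mu(\s-\w)$, and so $\langle\s-\w,\av-\p\rangle\le r\|\D_2\|\rho+\mu r(M+\ell-r)$. The sum of the three inequalities therefore gives
\begin{equation}\label{eq:key}
F(\alfa)-\Fopt\le\tfrac1t\langle\gama-\alfa,\gama-\gama^\ast\rangle
+\Big[(K+r)\|\D_2\|\rho-\frac{\rho^2}{t}\Big]+\mu r(M+\ell-r).
\end{equation}
The first term is at most $2R\varepsilon$. Completing the square in $\rho$, the bracket is at most $\frac t4\|\D_2\|^2(K+r)^2\le\frac\mu2(K+r)^2+E$. The claim follows because
\begin{equation}\label{eq:square}
\tfrac12(K+r)^2+r(M+\ell-r)=\tfrac12(K^2+\ell^2)+r(K+M)-\tfrac12(r-\ell)^2\le\beta_0 .
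\end{equation}
\end{proof}

\subsection{Proof of Corollary \ref{cor:original}}

\begin{proof}
In case (i), $E=0$ and $\beta_0\le\beta$. If \eqref{eq:printed} holds and (i) does not, then $0<t\|\D_2\|^2-2\mu\le\frac43\mu(\|\D_2\|-\frac32)$, which gives the last assertion. In case (ii), we have $\|\D_2\|\rho\le\frac43\mu\varepsilon\le\frac\mu6(K+2\ell)$ and $r(\ell-r)\le\frac14\ell^2$. Dropping $-\rho^2/t$ from \eqref{eq:key} then leaves
\begin{equation*}
F(\alfa)-\Fopt\le2R\varepsilon+\Big(\tfrac16(K+2\ell)^2+2\ell M+\tfrac14\ell^2\Big)\mu\le2R\varepsilon+\beta\mu .\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Corollary \ref{cor:rate}}

\begin{proof}
The first term in \eqref{eq:key} equals $\frac1{2t}\big(\rho^2+\|\gama-\gama^\ast\|^2-\|\alfa-\gama^\ast\|^2\big)$. Since $t\|\D_2\|^2\le\mu$, we have $(K+r)\|\D_2\|\rho-\frac{\rho^2}{2t}\le\frac\mu2(K+r)^2$. Taking $\gama=\gama^k$ and using \eqref{eq:square},
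\begin{equation*}
F(\gama^{k+1})-\Fopt\le\frac1{2t}\Big(\|\gama^k-\gama^\ast\|^2-\|\gama^{k+1}-\gama^\ast\|^2\Big)+\beta_0\mu .
\end{equation*}
Now average over $k=0,\dots,N-1$ and use $\|\gama^0-\gama^\ast\|\le2R$.
\end{proof}

\section{Conclusion}

The guarantee of Sulam, Aberdam, Beck and Elad for ML-ISTA follows from the optimality conditions of its two proximal steps, with no smoothing. The argument also explains the error of order $\mu$: the algorithm takes its subgradient of $g_1$ at a point displaced by $\mu\G$ from the current one. It improves the original constants, corrects the range of step sizes, and yields a rate for ML-ISTA. We have not determined the largest value of $t\|\D_2\|^2/\mu$ for which the original constants remain valid, and the argument does not explain the faster convergence observed for ML-FISTA in \cite{sabe}.

\begin{thebibliography}{9}

\bibitem{holistic}
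Aberdam, A., Sulam, J., Elad, M.: Multi-layer sparse coding: the holistic way.
\newblock SIAM Journal on Mathematics of Data Science \textbf{1}(1), 46--77 (2019)

\bibitem{beck}
Beck, A.: First-Order Methods in Optimization.
\newblock SIAM, Philadelphia (2017)

\bibitem{fista}
Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems.
\newblock SIAM Journal on Imaging Sciences \textbf{2}(1), 183--202 (2009)

\bibitem{bello}
Bello Cruz, J.Y.: On proximal subgradient splitting method for minimizing the sum of two nonsmooth convex functions.
\newblock arXiv:1410.5477 (2014)

\bibitem{diaz}
D\'iaz Mill\'an, R., Pent\'on Machado, M.: Inexact proximal $\epsilon$-subgradient methods for composite convex optimization problems.
\newblock arXiv:1805.10120 (2018)

\bibitem{comid}
Duchi, J.C., Shalev-Shwartz, S., Singer, Y., Tewari, A.: Composite objective mirror descent.
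\newblock In: Conference on Learning Theory, pp. 14--26 (2010)

\bibitem{papyan}
Papyan, V., Romano, Y., Elad, M.: Convolutional neural networks analyzed via convolutional sparse coding.
\newblock Journal of Machine Learning Research \textbf{18}(1), 2887--2938 (2017)

\bibitem{fbe}
Patrinos, P., Stella, L., Bemporad, A.: Forward-backward truncated Newton methods for convex composite optimization.
\newblock arXiv:1402.6655 (2014)

\bibitem{sabe}
Sulam, J., Aberdam, A., Beck, A., Elad, M.: On multi-layer basis pursuit, efficient algorithms and convolutional neural networks.
\newblock arXiv:1806.00701 (2018). Statements and numbering refer to the arXiv version.

\end{thebibliography}

\end{document}
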